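\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bm{x}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bN}{\bm{\beta}_N}
\newcommand{\bh}{\widehat{\bm{\beta}}^{\gamma}_N}
\newcommand{\Ph}{\widehat{P}^{\gamma}_N}
\newcommand{\Pd}{\widehat{P}^{\mathrm{DIFF}}_y}
\newcommand{\Ep}{E_{\mathrm{p}}}
\newcommand{\Vp}{\mathrm{Var}_{\mathrm{p}}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\overset{D}{\rightarrow}}

\title{A short proof of the central limit theorem for the penalized
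logistic generalized regression estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given that the logistic generalized regression estimator
with a lasso or ridge penalty is asymptotically equivalent to the difference
estimator, and hence asymptotically normal under the sampling design. The proof
needs neither an argmin theorem nor a limit law for the coefficients. The
coefficient central limit theorem follows in a few lines from the same
inequality. Through an example, it is shown that the hypotheses originally stated
for the proportion estimator do not imply even its consistency. One moment bound
repairs the statement. The bound follows from the original hypotheses whenever
the inclusion probabilities are bounded away from zero.
\end{abstract}

\noindent\textbf{Keywords:} model-assisted estimation, design-based asymptotics,
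lasso, ridge, convexity

\section{Introduction}\label{intro}

A forest inventory observes whether land is forested only on a sample of ground
plots, but it has climate, terrain and satellite data for every pixel of the
landscape. Model-assisted estimators use such data to gain precision while basing
inference on the sampling design. Their confidence intervals rest on the claim
that, in large samples, fitting the working model on the sample is as good as
fitting it on the whole population.

For a binary attribute, \citet{leh98} used a logistic working model, which gives
the logistic generalized regression estimator (LGREG). \citet{mcc17} fitted a
linear working model by the lasso. \citet{whi26} combined the two ideas in the
penalized LGREG (PLGREG) and applied it to United States Forest Service data.
Their main result, Theorem~3.1, is the claim above for the PLGREG, together with
the resulting central limit theorem. Their argument follows the pattern of
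\citet{kni00}. It expands a rescaled criterion, finds the weak limit of that
random function, and uses the convergence of minimizers of convex processes to
obtain a limit law for the coefficients. The step from the coefficients to the
proportion is not written out. We know of no other proof. The recent general
theories of \citet{an26} and \citet{sin26} concern, respectively, cross-fitted
estimators and strongly Rayleigh designs.

Here we prove the theorem directly. One inequality bounds the distance from a
trial point to the fitted coefficients by the score at that point plus the size
of the penalty parameter. At the population coefficients it gives a root-$N$
rate, and a Taylor expansion then finishes the proof. The linear term of that
expansion needs no new law of large numbers: because the model has an intercept,
its coefficient is a centered column of the information matrix. The rescaled
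criterion, its weak limit, the argmin theorem and the limit law of the
coefficients all drop out. The two penalties are treated together and are never
expanded.

The omitted step conceals a gap in the statement. We show that, as printed, the
theorem is false, because its hypotheses do not control units that are almost
never sampled. We therefore prove it with one added moment bound. For designs
with inclusion probabilities bounded away from zero, which include all those used
by \citet{whi26}, this adds nothing to their hypotheses. Their theorems on the
coefficients and on variance estimation are proved without the bound.

The tools are classical. Confining the minimizer of a convex function by
examining a sphere is the idea of \citet[Lemma~2]{hjo93}, and
\citet[Theorem~1]{fan01} obtain rates for penalized likelihood in a similar way.
\citet{kuc18} gives bounds for smooth criteria in terms of the score at an
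arbitrary point, and compares the minimizer with a Newton step. The Taylor
argument from a root-$n$ rate to equivalence with the difference estimator is
that of \citet{wu01}, who assume the rate. Bounding the third derivative of the
logistic loss by the second is the device of \citet{bac10}. Our contribution is
to combine these into a short, complete proof for a general design, and to
identify and repair the gap.

Section~\ref{sec:ests} defines the estimators and Section~\ref{sec:results}
states the results. Appendix~\ref{sec:A} lists the assumptions and contains the
whole proof. Appendix~\ref{sec:B} deals with the moment bound and gives the
counterexample.

\section{Penalized logistic generalized regression estimators}\label{sec:ests}

Unit $i$ of the population $U=\{1,\ldots,N\}$ has a response $y_i\in\{0,1\}$ and
a known vector $\x_i=(1,x_{1i},\ldots,x_{di})^T$. The target is
$P_y=N^{-1}\sum_{i\in U}y_i$. A sample $s$ of size $n$ is drawn with inclusion
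probabilities $\pi_i>0$ and $\pi_{ij}$, and this draw is the only source of
randomness. Put $w_i=1/\pi_i$ for $i\in s$ and $w_i=0$ otherwise, so that
$\Ep w_i=1$. Unmarked sums run over $i\in U$, and $\|\cdot\|$ is the Euclidean or
operator norm.

\subsection{Logistic generalized regression estimators}

Let $\phi(t)=\log(1+e^t)$ and $\mu=\phi'$. From
$\mu'=\mu(1-\mu)=(2+2\cosh t)^{-1}$ and $\mu''=\mu'(1-2\mu)$ we have
\begin{equation}\label{elem}
|\mu''|\le\mu'\le\mu\le1,\qquad t^2\mu'(t)\le1 .
\end{equation}
The population coefficient vector $\bN$ minimizes
$\sum\{\phi(\x_i^T\be)-y_i\x_i^T\be\}$. With $\mu_i=\mu(\x_i^T\bN)$, it satisfies
\begin{equation}\label{popscore}
\sum(y_i-\mu_i)\x_i=\bm0 .
\end{equation}
Each coefficient vector defines an estimator of $P_y$,
\[
G(\be)=\frac1N\sum w_iy_i+\frac1N\sum(1-w_i)\,\mu(\x_i^T\be).
\]
The difference estimator is $\Pd=G(\bN)$. The LGREG evaluates $G$ at the
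minimizer of the weighted loss $L$, which with its Hessian is
\[
L(\be)=\frac1N\sum w_i\{\phi(\x_i^T\be)-y_i\x_i^T\be\},\qquad
\bm H(\be)=\frac1N\sum w_i\,\mu'(\x_i^T\be)\,\x_i\x_i^T .
\]

\subsection{Penalized logistic generalized regression estimator}

For $\lambda_N\ge0$ and $\gamma=1$ (lasso) or $\gamma=2$ (ridge), let $\bh$ be
any minimizer over $\be=(\beta_0,\ldots,\beta_d)^T$ of the convex function
\[
F(\be)=L(\be)+\frac{\lambda_N}{N}\sum_{j=1}^d|\beta_j|^\gamma ,
\]
and set $\bh=\bm0$ if there is none. The PLGREG is $\Ph=G(\bh)$. With residuals
$e_i=y_i-\mu(\x_i^T\bh)$, its variance estimator is
\[
\widehat V(\Ph)=\frac1{N^2}\sum_{i,j\in s}
\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}\pi_i\pi_j}\,e_ie_j .
\]

\section{Asymptotic properties of the estimators}\label{sec:results}

We let $N\to\infty$ along nested populations with $d$ fixed. Assumptions
(A1)--(A7) in Appendix~\ref{sec:A} are those of \citet{whi26}, with the same
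numbering, and (M) is the added bound. Two of these conditions call for comment.

\medskip
\textit{Remark 1.} The printed form of (A4) quantifies over all $\be$ in a
sufficiently large open set $Q$ around $\bN$, but its formula contains only
$\bN$. We read it as a bound on absolute values that is uniform over $Q$. This
matches its use by \citet{whi26}, who apply it at an intermediate point that
depends on the sample. We need it only on a ball of radius $N^{-1/4}$. Writing
$\|\x_i\|^3$ for their maximum of triple products changes nothing, since $d$ is
fixed and $N^{-1}\sum w_i=\Op(1)$.

\medskip
\textit{Remark 2.} By (A3) and (A4), $\tr\bm H$ is bounded in probability near
$\bN$. Condition (M) asks that it be bounded in mean. This is automatic if the
$\pi_i$ are bounded away from zero, as is commonly assumed \citep{an26,sin26}.
It is also automatic, for any design, if $N^{-1}\sum\|\x_i\|^2=O(1)$.
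Lemma~\ref{lem:M} covers both cases.

\begin{theorem}\label{thm:main}
Let $\gamma\in\{1,2\}$ and assume (A1)--(A6) and (M). Then
\[
\sqrt n\,\big(\Ph-\Pd\big)=\op(1)\qquad\text{and}\qquad
\big\{\Vp(\Pd)\big\}^{-1/2}\big(\Ph-P_y\big)\dto\mathcal N(0,1).
\]
\end{theorem}

The usual confidence intervals are justified by estimating the variance.

\begin{corollary}\label{cor:var}
Assumption (A7) implies $\widehat V(\Ph)=\Vp(\Pd)+\op(n^{-1})$. Under (A1)--(A7)
and (M), $\{\widehat V(\Ph)\}^{-1/2}(\Ph-P_y)\dto\mathcal N(0,1)$.
\end{corollary}

We do not claim that (M) is the weakest possible addition, but some addition is
unavoidable.

\begin{proposition}\label{prop:ex}
There are nested populations and fixed-size designs that satisfy (A2)--(A6) and
for which
\[
\liminf_{N\to\infty}P\big(\Ph-P_y>1/5\big)\ge1/2
\]
for $\gamma=1,2$ and every penalty sequence satisfying (A1).
\end{proposition}

\section{Conclusion}

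The central limit theorem for the PLGREG needs only two facts: the fitted
coefficients lie within $\Op(N^{-1/2})$ of $\bN$, and $G$ is asymptotically flat
there. Convexity gives the first, and the intercept column of the information
matrix gives the second. Flatness involves the predictions for unsampled units,
so it can fail when units with tiny inclusion probabilities have extreme
covariates. Under the original hypotheses this cannot happen in an
equal-probability survey such as a forest inventory.

\appendix

\section{Appendix: assumptions and proofs}\label{sec:A}

Let $B_N$ be the open ball of radius $N^{-1/4}$ about $\bN$. The conditions are:
\begin{itemize}
\item[(A1)] $\lambda_N=o(\sqrt N)$.
\item[(A2)] $n/N\to\pi\in(0,1)$.
\item[(A3)] $\bm H(\bN)$ is positive definite and converges in probability to a
positive definite matrix $\bm V_1$.
\item[(A4)] $\sup_{\be\in B_N}N^{-1}\sum w_i\,|\phi'''(\x_i^T\be)|\,\|\x_i\|^3=\Op(1)$.
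\item[(A5)] The design covariance matrix $\bm\Sigma_N$ of
\[
\bm z_N=\frac{\sqrt n}{N}\sum(w_i-1)\,\bm t_i,\qquad
\bm t_i=\begin{bmatrix}y_i\x_i\\ \mu_i\x_i\end{bmatrix},
\]
converges to a positive definite matrix $\bm\Sigma$.
\item[(A6)] $\bm z_N\dto\mathcal N(\bm0,\bm\Sigma)$.
\item[(A7)] If $\bm\Sigma_N^*$ is the covariance matrix of $(z_{N,1},z_{N,d+2})$
and $\bm r_i=(y_i,\mu(\x_i^T\bh))^T$, then
\[
\frac n{N^2}\sum_{i,j\in s}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}\pi_i\pi_j}\,
\bm r_i\bm r_j^T=\bm\Sigma_N^*+\op(1).
\]
\item[(M)] $\sup_{\be\in B_N}\Ep\tr\bm H(\be)
=\sup_{\be\in B_N}N^{-1}\sum\mu'(\x_i^T\be)\|\x_i\|^2=O(1)$.
\end{itemize}
Assumption (A4) bounds the derivatives of $\bm H$ on $B_N$, so (A3) and the mean
value theorem give
\begin{equation}\label{hess}
\sup_{\be\in B_N}\|\bm H(\be)-\bm V_1\|=\op(1).
\end{equation}
With $\bm J=[\,\bm I_{d+1},\,-\bm I_{d+1}\,]$, Equation~\ref{popscore}, (A2) and
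(A6) give
\begin{equation}\label{score}
\nabla L(\bN)=-n^{-1/2}\bm J\bm z_N=\Op(N^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:key}
Assume (A1), (A3) and (A4). Let $\bm b$ be a random point for which $\bm b-\bN$
and $\nabla L(\bm b)$ are $\Op(N^{-1/2})$. Then, for a constant $C$ and with
probability tending to one, $F$ attains its minimum and
\[
\|\bh-\bm b\|\le C\big(\|\nabla L(\bm b)\|+\lambda_N/N\big).
\]
\end{lemma}

\begin{proof}
By (\ref{elem}), $\bN^T\bm H(\bN)\bN\le N^{-1}\sum w_i$, which has mean one. By
(A3) the nonrandom sequence $\bN$ is therefore bounded. Hence
$\sum_{j=1}^d|\beta_j|^\gamma$ is Lipschitz on $B_N$ with a constant $K$ free of
$N$.

Let $3\kappa$ be the least eigenvalue of $\bm V_1$ and put
$\rho=(\|\nabla L(\bm b)\|+K\lambda_N/N)/\kappa=\Op(N^{-1/2})$. With probability
tending to one, $B_N$ contains the closed ball of radius $\rho$ about $\bm b$
and, by (\ref{hess}), the eigenvalues of $\bm H$ exceed $2\kappa$ throughout
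$B_N$. Taylor's theorem then gives, for $\bm b+\bm u\in B_N$,
\[
F(\bm b+\bm u)-F(\bm b)\ \ge\
\kappa\|\bm u\|^2-\|\nabla L(\bm b)\|\,\|\bm u\|-\frac{K\lambda_N}{N}\|\bm u\|
\ =\ \kappa\|\bm u\|\big(\|\bm u\|-\rho\big).
\]
So $F(\bm b+\bm u)>F(\bm b)$ when $\|\bm u\|$ slightly exceeds $\rho$, and by
convexity whenever $\|\bm u\|>\rho$. Thus $F$ attains its minimum, and only
within distance $\rho$ of $\bm b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:key} with $\bm b=\bN$ gives $\bh-\bN=\Op(N^{-1/2})$.

Let $\bm h=N^{-1}\sum w_i\mu'(\x_i^T\bN)\x_i$, so that
$\nabla G(\bN)=\Ep\bm h-\bm h$. Since $|\mu''|\le\mu'$, we have
$\|\nabla^2G\|\le\tr\bm H+\Ep\tr\bm H$, which is $\Op(1)$ uniformly on $B_N$ by
(\ref{hess}) and (M). Therefore
\begin{equation}\label{taylor}
\Ph-\Pd=G(\bh)-G(\bN)=(\Ep\bm h-\bm h)^T(\bh-\bN)+\Op(N^{-1}).
\end{equation}
Now $\bm h$ is the first column of $\bm H(\bN)$, so by (A3) it converges in
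probability to a constant. Put $m=N^{-1}\sum w_i\mu_i$ and $T=\tr\bm H(\bN)$. The
Cauchy--Schwarz inequality and $\mu'\le\mu$ give $\|\bm h\|^2\le mT$, whence
\[
\|\bm h\|^{4/3}\le(m^2)^{1/3}\,T^{2/3}\le m^2+T .
\]
Here $\Ep m^2\le1+\Vp(z_{N,d+2})/n$ is bounded by (A5), and $\Ep T$ is bounded by
(M). So $\bm h$ is uniformly integrable, and $\Ep\bm h$ converges to the same
constant as $\bm h$. Hence (\ref{taylor}) is $\op(N^{-1/2})$, which is the first
claim.

Finally, $\sqrt n(\Pd-P_y)=z_{N,1}-z_{N,d+2}$. By (A5) its variance tends to some
$\sigma^2>0$, and by (A6) its limit law is $\mathcal N(0,\sigma^2)$. Slutsky's
theorem gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Multiplying (A7) by $(1,-1)$ on the left and by $(1,-1)^T$ on the right gives
$n\widehat V(\Ph)=n\Vp(\Pd)+\op(1)$. Since $n\Vp(\Pd)\to\sigma^2>0$, the second
claim follows from Theorem~\ref{thm:main} and Slutsky's theorem.
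\end{proof}

The limit law of the coefficients, Theorem~A.1 of \citet{whi26}, was not needed
above. It follows by applying the same lemma one Newton step away from $\bN$.

\begin{theorem}\label{thm:beta}
Let $\gamma\in\{1,2\}$, assume only (A1)--(A6), and put
$\bm V_2=\bm J\bm\Sigma\bm J^T$. Then
\[
\sqrt N\big(\bh-\bN\big)\dto
\mathcal N\big(\bm0,\ \pi^{-1}\bm V_1^{-1}\bm V_2\bm V_1^{-1}\big).
\]
\end{theorem}

\begin{proof}
Let $\bm u=-\bm V_1^{-1}\nabla L(\bN)$. By (\ref{hess}) and (\ref{score}),
\[
\nabla L(\bN+\bm u)=\int_0^1\{\bm H(\bN+t\bm u)-\bm V_1\}\,\bm u\,dt=\op(N^{-1/2}).
\]
Lemma~\ref{lem:key} with $\bm b=\bN+\bm u$, together with (A1), gives
$\sqrt N(\bh-\bN)=\sqrt{N/n}\,\bm V_1^{-1}\bm J\bm z_N+\op(1)$. Now apply (A2)
and (A6).
\end{proof}

\section{Appendix: the moment bound}\label{sec:B}

Nothing in this appendix is used in the proofs above. We first show that (M)
restricts only units with vanishing inclusion probabilities.

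\begin{lemma}\label{lem:M}
Assume (A3) and (A4). If $N^{-1}\sum_{i:\,\pi_i<c}\|\x_i\|^2=O(1)$ for some
constant $c>0$, then (M) holds.
\end{lemma}

\begin{proof}
Fix $\be\in B_N$. The units with $\pi_i<c$ contribute $O(1)$ to
$\Ep\tr\bm H(\be)$, uniformly in $\be$. Let $R$ be the contribution of the other
units to $\tr\bm H(\be)$. They have $w_i\le1/c$, so $R\le\Ep R/c$ for every
sample. With $A=1+\tr\bm V_1$, (\ref{hess}) gives $P(R>A)\le c/2$ for all large
$N$, uniformly in $\be$. Thus $\Ep R\le A+\Ep R/2$, that is, $\Ep R\le2A$.
\end{proof}

In the counterexample, half of the units are almost never sampled. Their fitted
probabilities are near zero at $\bN$, but a change of order $N^{-1/2}$ in one
coefficient moves most of them near one.

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textit{Population.} Let $d=2$. Form a list of 36 records as follows: for each
$a\in\{-1,0,1\}$ and $b\in\{-1,1\}$, take six records with $\x=(1,a,b)^T$, of
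which $3+a$ have $y=1$. The odd-numbered units run cyclically through this list.
For even $i$, set $y_i=0$ and $\x_i=(1,-i^{1/4},i)^T$.

Let $\be^*=(0,\log2,0)^T$, so that $\mu(\x^T\be^*)=(3+a)/6$ on the list. The
population criterion $\ell(\be)=\sum\{\phi(\x_i^T\be)-y_i\x_i^T\be\}$ has a
bounded gradient at $\be^*$, because complete cycles contribute zero and
$\sum_{i\ge1}i\,2^{-i^{1/4}}<\infty$. On the unit ball about $\be^*$, the odd
units make the least eigenvalue of its Hessian at least a constant multiple of
$N$. So there are $c_1,c_2>0$ with
$\ell(\be^*+\bm u)-\ell(\be^*)\ge c_1N\|\bm u\|^2-c_2\|\bm u\|$ for
$\|\bm u\|\le1$ and large $N$. By convexity $\bN=\be^*+O(N^{-1})$. Since
$\|\x_i\|\le2N$, it follows that
\begin{equation}\label{tiny}
\mu_i=O\big(2^{-i^{1/4}}\big)\quad\text{uniformly over even }i\le N .
\end{equation}

\textit{Design.} Draw a simple random sample $s_0$ of size $n=\lfloor N/3\rfloor$
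without replacement from the $N_1=\lceil N/2\rceil$ odd units. Independently,
select at most one even unit, taking unit $i$ with probability
$q_i=N^{-1/2}i^{-2}$. If one is selected, it replaces a uniformly chosen member
of $s_0$. The probability $q$ of a replacement is at most $N^{-1/2}$. Then
$\pi_i=q_i$ for even $i$ and $\pi_i=(n-q)/N_1$ for odd $i$.

\textit{Assumptions (A2)--(A4).} Clearly $n/N\to1/3$. With probability $1-q$ the
sample is $s_0$, on which weights and covariates are bounded. This gives (A4),
even with the supremum taken over $\mathbb R^3$. By Chebyshev's inequality it
also gives the convergence in (A3), where $\bm V_1$ is half the list average of
$\mu'(\x^T\be^*)\x\x^T$, a positive definite matrix. Moreover, a line in the
$(a,b)$-plane carries at most $N/4+O(1)$ odd units, while every sample has at
least $n-1$. So $\bm H(\bN)$ is positive definite for every sample once $N$ is
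large.

\textit{Assumptions (A5) and (A6).} The even units contribute to $\bm z_N$ a
centered term. As at most one of them is sampled, its mean squared norm is at most
\[
\frac n{N^2}\sum_{i\text{ even}}\frac{\mu_i^2\|\x_i\|^2}{q_i}=O(N^{-1/2})
\]
by (\ref{tiny}). For odd $i$, let $\bm t_i^*$ be $\bm t_i$ with $\be^*$ in place
of $\bN$. In $\sum_{i\text{ odd}}(w_i-1)\bm t_i$, replace $\bm t_i$ by
$\bm t_i^*$, $\pi_i$ by $n/N_1$, and $s$ by $s_0$. Each replacement changes the
sum by $O(1)$, uniformly over samples. Hence
$\Ep\|\bm z_N-\bm z_N^0\|^2\to0$, where
\[
\bm z_N^0=\frac{N_1\sqrt n}{N}\Big(\frac1n\sum_{i\in s_0}\bm t_i^*
-\frac1{N_1}\sum_{i\text{ odd}}\bm t_i^*\Big).
\]
The covariance matrix of $\bm z_N^0$ tends to $\bm S/12$, where $\bm S$ is the
covariance matrix of $\bm t^*$ over the list.

To see that $\bm S$ is positive definite, suppose that
$y\,\bm u^T\x+\mu(\x^T\be^*)\,\bm v^T\x$ equals a constant $k$ on the list. Both
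values of $y$ occur at each $\x$, so $\bm u=\bm0$. Then $\bm v^T\x=6k/(3+a)$,
which is affine in $a\in\{-1,0,1\}$ only if $k=0$. So $\bm v=\bm0$, and (A5)
holds.

The standardized mean of a simple random sample is asymptotically normal when the
values are uniformly bounded, their population variance has a positive limit, and
the sampling fraction has a limit in $(0,1)$ \citep{haj60}. Applying this to each
linear combination of the entries of $\bm z_N^0$ gives (A6).

\textit{Inconsistency.} Theorem~\ref{thm:beta} does not use (M). It shows that
$\sqrt N(\bh-\be^*)$ has a centered, nondegenerate normal limit. So with
probability tending to $1/2$, $\bh$ minimizes $F$, lies within $N^{-1/4}$ of
$\be^*$, and has last coordinate greater than $N^{-2/3}$. On this event, every
even $i\in[N/2,N]$ satisfies
\[
\x_i^T\bh\ \ge\ \tfrac12N^{1/3}-2N^{1/4}-1\ \longrightarrow\ \infty .
\]
The intercept is unpenalized, so $\sum w_i\{y_i-\mu(\x_i^T\bh)\}=0$. Together
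with Equation~\ref{popscore}, this gives
\[
\Ph-P_y=\frac1N\sum\{\mu(\x_i^T\bh)-\mu_i\}.
\]
On the event above, the odd units contribute $o(1)$ to the right side. By
(\ref{tiny}), the even units contribute at least $1/4-o(1)$.
\end{proof}

\end{document}
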